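# LOCAL CONFLICT AVOIDANCE CAN PREVENT PARETO CONVERGENCE: ERROR FLOORS AND QUERY BOUNDS FOR DECENTRALIZED MULTI-POLICY GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized multi-policy gradient, each of $N$ agents finds a direction that harms none of its own $M$ objectives, and the agents then average their parameters. We show that for $N,M\ge2$ this design can fail even with convex objectives and exact gradients. Suppose no agent ever controls more than a fraction $1-\kappa$ of the update. On our instance, from an open set of initial points, every such method with step sizes at most one keeps a squared Pareto-stationarity gap of $\Omega(\kappa)$ forever. For the D-PRMPG algorithm with reuse period $D$ and its proposed schedule, the worst-case floor is $\Omega(1/D)$, which rules out its reported $O(1/\sqrt T)$ rate. For a fixed network, both floors have matching upper bounds over runs in which the constraints are inactive. D-PRMPG also fails on a finite Markov decision process. Finally, for fixed $N,M$ and strongly convex objectives, finding an $\varepsilon$-accurate point at which the local minimum-norm directions cancel has gradient query complexity $\varepsilon^{1-N(M-1)}$, up to a logarithmic factor.

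## 1 INTRODUCTION

When several learners share a model and each has several goals, it is natural to settle trade-offs locally and communicate only parameters. The D-PRMPG algorithm (Anonymous, 2026) does this for multi-agent reinforcement learning. Each agent computes the minimum-norm weights of the multi-gradient descent algorithm (MGDA) (Désidéri, 2012), reuses them for $D$ iterations (Xu et al., 2025), and averages its policy with its neighbors. The method is reported to converge at rate $O(1/\sqrt T)$, to a Pareto-optimal point for convex objectives and to a Pareto-stationary point otherwise. Both notions refer to all $NM$ objectives jointly.

For one agent, the underlying principle is sound. Every choice of non-conflicting directions in the convex hull of the gradients leads to Pareto stationarity (Hu et al., 2026). The known difficulties of MGDA concern sampling noise (Zhou et al., 2022) or the $M$ objectives averaged over agents (Nourzad et al., 2025). The joint notion is much more permissive, since it holds at every point where the local directions cancel. A counterexample therefore cannot rely on a biased rest point. Three issues remain:

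(1) It is not known whether any locally non-conflicting rule guarantees joint Pareto stationarity when the agents have comparable influence.

(2) The nonconvex bound for D-PRMPG contains a weight-drift term that can be of order $1/D$ under the proposed schedule. It is not known whether this term is necessary.

(3) The cost of finding a rest point by an unrestricted algorithm is not known.

These lead to one question:

*How close to the Pareto set can a network be guaranteed to come when each agent protects its own objectives?*

We answer it with two constructions. Related work is reviewed in Appendix A.1. Our contributions are as follows:

- We give a convex instance on which all locally non-conflicting methods with step sizes at most one fail from an open set of initial points. This includes methods with memory and full knowledge of the objectives. If each agent's influence is at most $1-\kappa$, the squared gap stays $\Omega(\kappa)$. For fixed $N$ this order is attained (Theorem 1).
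- We show that the worst-case floor of D-PRMPG under its proposed schedule is $\Theta(1/D)$ when its projection is inactive (Theorem 2). We also realize the failure in a finite Markov decision process (Theorem 4).
- For fixed $N,M\ge2$ and strongly convex objectives, we show that the exact exponent of the query complexity of finding a rest point is $N(M-1)-1$ (Theorem 3).

## 2 PRELIMINARIES

This section fixes the problem, the algorithm under study, and the class of methods covered by our lower bounds. All gradients are exact.

### 2.1 DECENTRALIZED MULTI-OBJECTIVE OPTIMIZATION

Agent $i\in[N]$ minimizes costs $f_{i,1},\dots,f_{i,M}$ on a closed convex set $\Theta\subseteq\mathbb R^d$. Write $\Delta(M)$ for the probability simplex and $G_i(\theta)=\operatorname{conv}\{\nabla f_{i,m}(\theta):m\in[M]\}$. The Pareto-stationarity gap is

$$\Gamma(\theta)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_{i,m}(\theta):i\in[N],\,m\in[M]\}\big).\tag{1}$$

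A lower bound on $\Gamma$ applies to the gradient of every convex combination of the objectives. In particular, it applies to the network-averaged objectives. We call $\theta$ *$c$-dominated* if some $\theta'\in\Theta$ has $f_{i,m}(\theta')\le f_{i,m}(\theta)-c$ for all $i,m$.

### 2.2 MULTI-POLICY GRADIENT WITH PERIODIC REUSE

Let $d_i(\theta,\lambda_i)=\sum_m\lambda_{i,m}\nabla f_{i,m}(\theta)$, and let $\lambda_i^*(\theta)$ minimize its norm over $\Delta(M)$. The minimum-norm direction $d_i^*\in G_i(\theta)$ is characterized by

$$\langle d_i^*,\nabla f_{i,m}(\theta)\rangle\ge\|d_i^*\|^2\quad\text{for all }m.\tag{2}$$

We start D-PRMPG from a common point $\theta_{i,1}=\theta_1$ and uniform weights $\lambda_i(0)$. Its proposed schedule uses $\eta_t=1/\sqrt t$ both as the step size and as the weight-smoothing rate:

$$\lambda_i(t)=\begin{cases}(1-\eta_t)\lambda_i(t-1)+\eta_t\lambda_i^*(\theta_{i,t}),& D\mid t,\\ \lambda_i(t-1),&\text{otherwise,}\end{cases}$$

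$$\theta_{i,t+1}=\sum_jW_{ij}(t)\,\mathcal P_\Theta\big[\theta_{j,t}-\eta_t\,d_j(\theta_{j,t},\lambda_j(t))\big].\tag{3}$$

Here $W(t)$ is the mixing matrix and $\mathcal P_\Theta$ is the Euclidean projection. The network average is denoted by $\bar\theta_t$.

### 2.3 LOCAL CONFLICT AVOIDANCE

**Definition 1.** *(Locally Non-Conflicting Runs). A vector $d$ is $\delta$-non-conflicting for agent $i$ at $\theta$ if some $\tilde d\in G_i(\theta)$ satisfies $\|d-\tilde d\|\le\delta$ and $\langle\tilde d,\nabla f_{i,m}(\theta)\rangle\ge-\delta$ for all $m$. A $(\kappa,\delta)$-run is any sequence*

$$\theta_{t+1}=\theta_t-\eta_t\sum_iw_{i,t}\,d_{i,t},\qquad \eta_t\in[0,1],\quad w_t\in\Delta(N),\quad\max_iw_{i,t}\le1-\kappa,\tag{4}$$

*in which $d_{i,t}$ is $\delta$-non-conflicting for agent $i$ at $\theta_t$.*

The directions, the step sizes and the influences $w_t$ may be chosen in any way. Under doubly stochastic mixing, the network average has $w_{i,t}=1/N$, and $\delta$ absorbs small consensus errors.

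**Definition 2.** *(Equilibrium). A pair $(\theta,\lambda)$ with $\lambda\in\Delta(M)^N$ is an $\varepsilon$-equilibrium if the directions $d_i=d_i(\theta,\lambda_i)$ satisfy*

$$\Big\|\frac1N\sum_id_i\Big\|\le\varepsilon,\qquad\langle d_i,\nabla f_{i,m}(\theta)\rangle\ge\|d_i\|^2-\varepsilon\quad\text{for all }i,m.\tag{5}$$

By Eq. (2), the $0$-equilibria are exactly the rest points of unconstrained D-PRMPG with exact averaging.

## 3 INSTANCE DESIGN

This section describes the two hard instances. In both, the objectives of agent $i$ differ only by linear functions of one block of coordinates $y_i$. To avoid conflict, agent $i$ must leave $y_i$ almost unchanged. The other agents are free to move it.

### 3.1 AN INSTANCE THAT TRAPS EVERY RUN

For $\zeta=(u,v,x)\in\mathbb R^3$, define

$$V(\zeta)=(2u-u^3-v,\;3u-v,\;u^2-x)=\Psi(u)-H\zeta,\tag{6}$$

$$\Psi(u)=(4u-u^3,\;4u,\;u^2),\qquad H=\begin{pmatrix}2&1&0\\1&1&0\\0&0&1\end{pmatrix}.$$

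The first two components form a FitzHugh–Nagumo oscillator (FitzHugh, 1961). The third keeps averages of the oscillation away from the only zero of $V$.

Let $\theta=(y,z)\in\mathbb R^N\times\mathbb R^3$, and put $\zeta=sz$ for a scale $s\in(0,1]$. On the box $\Theta=\{\|y\|_\infty\le5,\ \|\zeta\|_\infty\le5\}$, set

$$h_i=\tfrac12\zeta^\top H\zeta-\langle\Psi(y_i),\zeta\rangle+\tfrac12\sum_{j\ne i}(y_j-u)^2+\tfrac K2y_i^2+K_1y_i,\qquad f_{i,\pm}=h_i\pm Ry_i.\tag{7}$$

The constants $K,K_1,R$ are fixed in Appendix A.2. Every agent other than $i$ pulls $y_i$ toward $u$. When all $y_i$ are close to $u$, every objective has $\zeta$-gradient close to $-V(\zeta)$. The agents then agree on a descent direction for $\zeta$, and this direction never vanishes.

### 3.2 AN INSTANCE THAT HIDES ITS EQUILIBRIA

Let $n=N(M-1)$ and $\theta=(y,z)\in\mathbb R^n\times\mathbb R^n$, and put $e=y-z$. Split vectors in $\mathbb R^n$ into $N$ blocks of length $M-1$. Fix $b_1,\dots,b_M\in\mathbb R^{M-1}$ whose convex hull contains $[-N-1,N+1]^{M-1}$. Given an integer $k\ge1$ and a field $F:\mathbb R^n\to\mathbb R^n$, define

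$$p_i=(N-1)\langle e_i,y_i\rangle+\tfrac1k\langle\sin(ke_i),F_i(y)\rangle,$$

$$f_{i,m}=\tfrac12\|y\|^2+N^2\|e\|^2+p_i-p_{i+1}+\langle b_m,y_i\rangle.\tag{8}$$

The sine acts coordinatewise, and $p_{N+1}=p_1$. The terms $p_i$ cancel across agents, so the averaged objectives are known quadratics. Locating an equilibrium nevertheless requires locating a near-zero of $F$.

## 4 THEORETICAL ANALYSIS

This section states the assumptions and the main results. The proofs are in Appendices A.2 to A.4.

**Assumption 1.** *On $\Theta$, every objective satisfies $|f_{i,m}|\le1$ and $\|\nabla f_{i,m}\|\le1$, and has a $1$-Lipschitz gradient.*

**Assumption 2.** *The matrices $W(t)$ are doubly stochastic. There are $C_W>0$ and $\rho\in(0,1)$ with $\|W(t)\cdots W(r)-\mathbf 1\mathbf 1^\top/N\|\le C_W\rho^{t-r+1}$ for all $t\ge r$.*

Assumption 2 holds for uniformly connected time-varying graphs whose edge weights and self-weights are bounded below (Nedić & Ozdaglar, 2009). It includes exact averaging. We first consider all locally non-conflicting methods at once.

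**Theorem 1.** *(Error Floor under Local Conflict Avoidance): Let $N,M\ge2$ and $\kappa\in(0,1/2]$.*

*(a) There are convex quartic objectives satisfying Assumption 1 on a box $\Theta\subset\mathbb R^{N+3}$, a tolerance $\delta>0$, and a nonempty open set of initial points with the following property. Every $(\kappa,\delta)$-run from this set stays in $\Theta$. Every $\theta$ in the convex hull of its iterates is $c$-dominated and satisfies*

$$\Gamma(\theta)^2\ge c\,\kappa,\tag{9}$$

*where $c>0$ depends only on $N$.*

*(b) For any objectives satisfying Assumption 1, take minimum-norm directions, $\eta_t=1$ and $w_{1,t}=1-\kappa$. If this run stays in $\Theta$, then $\frac1T\sum_{t\le T}\Gamma(\theta_t)^2\le8/T+6\kappa$.*

A locally non-conflicting method can therefore guarantee a vanishing gap only by letting the largest influence come arbitrarily close to one. Part (a) covers the last iterate, the best iterate and every weighted average. Because it tolerates small errors, it also extends to stale weights.

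**Theorem 2.** *(Error Floor of D-PRMPG): Let $N\ge2$ and $D\ge1$, and let Assumption 2 hold. The following statements about Eq. (3) hold with $c,C>0$ depending only on $N,C_W,\rho$.*

*(a) There are convex objectives with $M=2$ that satisfy Assumption 1 on a box in $\mathbb R^5$, and an initial point, for which the projection is never active. Every $\theta$ in the convex hull of the iterates $\theta_{i,t}$ is $c$-dominated and satisfies $\Gamma(\theta)^2\ge c/D$.*

*(b) For any objectives satisfying Assumption 1, if the projection is never active, then*

$$\frac1T\sum_{t\le T}\Gamma(\bar\theta_t)^2\le\frac C{\sqrt T}+\frac2D.\tag{10}$$

**Remark 1.** Theorem 2(a) contradicts the convergence conclusions drawn from Theorems 1 and 2 of Anonymous (2026), for every fixed $D$. The convex inequality there compares $\theta_t$ with a fixed point under changing weights, which does not imply Pareto optimality. The nonconvex inequality contains the sum of $(1-\alpha_t)/\eta_t$ times the weight discrepancy over update times, and the proposed schedule has $1-\alpha_t=\eta_t$. Part (b) is essentially the bound of Xu et al. (2025) with this term kept. They make the term vanish by slowing the weights further. By Theorem 1, any such repair must give up local conflict avoidance.

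An algorithm might instead ignore conflicts during its search and satisfy Eq. (5) only at its output. To measure the cost of this, let $\mathcal S(L)$ be the class of instances on $\mathbb R^d$ whose objectives are $L$-smooth and $(1/L)$-strongly convex, with $\|\nabla f_{i,m}(0)\|\le L$. One query returns all $NM$ values and gradients at a chosen point.

**Theorem 3.** *(Query Complexity of Equilibria): Fix $N,M\ge2$, and let $n=N(M-1)$.*

*(a) There are $L,c,\varepsilon_0>0$, depending only on $N$ and $M$, such that the following holds for $\varepsilon\le\varepsilon_0$. Any randomized algorithm that finds an $\varepsilon$-equilibrium with probability at least $1/2$ on every instance of $\mathcal S(L)$ in dimension $2n$ needs at least $c\,\varepsilon^{1-n}$ queries in the worst case.*

*(b) For every $L$, a deterministic algorithm finds an $\varepsilon$-equilibrium on $\mathcal S(L)$ with $O(\varepsilon^{1-n}\log(1/\varepsilon))$ queries. The constant depends only on $N,M,L$.*

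**Remark 2.** For one agent, MGDA needs $O(\varepsilon^{-2})$ queries whatever the number of objectives (Fliege et al., 2019). With two agents, the exponent becomes $2M-3$. In general, the best value of $\varepsilon^2$ after $T$ queries is $T^{-2/(n-1)}$ up to logarithms, which is slower than $1/\sqrt T$ once $n\ge6$. Fixed weights reach $\Gamma\le\varepsilon$ on the same class in $O(\log(1/\varepsilon))$ queries. The polynomial cost thus comes from the local minimum-norm requirement.

## 5 TABULAR EXAMPLE AND ANALYSIS

We now show that the failure occurs for actual value functions. As in Anonymous (2026), agent $j$ has a directly parameterized policy $\theta_j$ and costs $r_{j,m}(s,a_j)\in[0,1]$, and the joint policy is the product of the agents' policies. Agent $j$ uses the policy gradient

$$\frac{\partial J_{j,m}}{\partial\theta_j(s,a_j)}=\frac{d^\theta(s)\,q^\theta_{j,m}(s,a_j)}{1-\gamma}.\tag{11}$$

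Here $J_{j,m}$ is its expected discounted cost, $d^\theta$ is the discounted state distribution, and $q^\theta_{j,m}$ is its action-value function. The projection in Eq. (3) is onto the policy simplices.

**Theorem 4.** *(Failure on a Finite Markov Decision Process): Let $N\ge4$, $\gamma\in(0,1)$ and $D\ge1$. There is a finite Markov decision process with $M=2$ and six actions per agent, and a common initial policy, with the following property. Under D-PRMPG with the gradients (11) and exact averaging, no iterate is Pareto stationary, and every iterate is $(c/D)$-dominated by a product policy. The constant $c>0$ depends only on $N$ and $\gamma$.*

The proof is in Appendix A.5. The example has no sampling error, consensus error or distribution mismatch.

## 6 CONCLUSION

Local conflict avoidance, comparable influence and Pareto convergence cannot all be guaranteed, even for convex objectives. For a fixed network and inactive constraints, the worst-case squared gap is of order $\kappa$ for the best locally non-conflicting run, and of order $1/D$ for D-PRMPG. These are worst-case results from chosen initial points, on domains whose diameters grow as $\kappa^{-1/2}$ and $\sqrt D$. We have not determined the sharp floors for convex problems of fixed diameter. Theorem 3 is a black-box result, and we have not transferred it to Markov decision processes.

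## A APPENDIX

### A.1 RELATED WORK

**Gradient aggregation.** The closest positive result is Theorem 2 of Hu et al. (2026). For one agent and a suitable constant step size, every non-conflicting selection from the convex hull gives $\min_{t\le T}\Gamma(\theta_t)^2=O(1/T)$. On our instance with two equally weighted agents, no selection makes the gap vanish. The non-convergence examples of Zhou et al. (2022) rely on stochastic gradients. Sampaio (2025) proves query lower bounds for Pareto stationarity by lifting single-objective instances, with exponents that do not grow with the number of objectives.

**Distributed methods.** Yang et al. (2023) and Askin et al. (2024) compute one weight vector at a server, so their methods need not satisfy Definition 1. Nourzad et al. (2025) use regularized local weights. Their upper bound concerns the averaged objectives and contains a heterogeneity term.

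**Equilibria.** Theorem 1 is in the spirit of the conflict between individual rights and efficiency (Sen, 1970), and of instability examples for markets and games (Scarf, 1960; Hart & Mas-Colell, 2003). Theorem 3 uses fixed-point query bounds that originate with Hirsch et al. (1989). Hiding a vector field in a gradient by pairing it with the difference of two copies of a variable is an idea from min-max lower bounds (Daskalakis et al., 2021; Bernasconi et al., 2026).

### A.2 PROOF OF THEOREM 1

We first show that the field (6) has a trapping region that survives small perturbations.

**Lemma 1.** *There are a compact set $\mathcal K\subset\mathbb R^3$ with nonempty interior and constants $\nu,x_0\in(0,1)$ with the following property. Every finite or infinite sequence with*

$$\zeta_1\in\mathcal K,\qquad\zeta_{t+1}=\zeta_t+\tau_t\big(V(\zeta_t)+r_t\big),\qquad0\le\tau_t\le\nu,\quad\|r_t\|\le\nu$$

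*stays in $Q=[-4,4]^2\times[x_0,4]$. Moreover, $V_{\min}:=\min_Q\|V\|>0$.*

*Proof.* Consider the flow $\dot\zeta=V(\zeta)$. The quantity $I=3u^2+v^2$ satisfies

$$\dot I/2=9u^2-3u^4-I\le27/4-I,$$

so $\dot I<0$ on $\{I=7\}$. At the origin, the $(u,v)$-system has a Jacobian with trace $1$ and determinant $1$, so both eigenvalues have positive real part. By Lyapunov's theorem, some positive definite quadratic form $E(u,v)$ strictly increases along the flow in a punctured neighborhood of the origin. For small $E_0>0$, the field therefore points strictly inward on the boundary of the annulus $\mathcal A=\{E\ge E_0,\ I\le7\}$. Solutions that start in $\mathcal A$ lie in its interior at all positive times.

No such solution has $u\equiv0$ on $[0,1]$, because that would force $v\equiv0$. By compactness, there is $x_1\in(0,1)$ such that $\exp(-2)\int_0^1u^2\ge2x_1$ for all of them. Put $\mathcal K=\mathcal A\times[x_1,3]$. We have $u^2\le7/3$ on $\mathcal A$, and

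$$x(t)=\exp(-t)\,x(0)+\int_0^t\exp(r-t)\,u(r)^2\,dr.$$

Hence solutions from $\mathcal K$ have two properties:

- At times in $[0,2]$, they lie in $[-3,3]^2\times[\exp(-2)x_1,3]$.
- At times in $[1,2]$, they lie in the interior of $\mathcal K$, and therefore in a fixed compact subset of that interior.

The field $V$ is Lipschitz on $[-5,5]^3$. By the discrete Grönwall inequality, the sequence stays within $O(\nu)$ of the solution from $\zeta_1$ while the elapsed time $\sum\tau_t$ is at most $2$. Take $x_0=x_1/10$ and $\nu$ small. The sequence then stays in $Q$ up to the first index at which the elapsed time is at least $1$. At that index it is back in $\mathcal K$, and the argument repeats.

Finally, $V=0$ gives $v=3u$ and $u+u^3=0$. The only zero of $V$ is thus the origin, which lies outside $Q$. ∎

*Proof of part (a).* It suffices to treat $M=2$, since objectives can be repeated. Constants denoted by $C$ depend only on $N$.

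**Step 1: constants.** Since $H\succeq\frac13\mathrm{Id}$, the Hessian form of $h_i$ on $\Theta$ in a direction $(\hat y,\hat\zeta)$ is at least

$$\tfrac13\|\hat\zeta\|^2-C|\hat y_i|\,\|\hat\zeta\|+(K-C)\hat y_i^2+\sum_{j\ne i}(\hat y_j-\hat u)^2.$$

Choose $K$ so large that this is nonnegative. The objectives are then convex on $\Theta$.

Fix $\zeta^\circ\in\mathcal K$, and let $\theta^\circ$ be the point with $\zeta=\zeta^\circ$ and all $y_j=u^\circ$. Choose $K_1$ so that $\partial_{y_i}h_i(\theta^\circ)=0$; the same value works for every $i$. Let $R=1+\max_{i}\max_\Theta|\partial_{y_i}h_i|$. None of these constants depends on $s$.

Because $s\le1$, dividing all objectives by a constant $Z=Z(N)\ge1$ ensures Assumption 1. A run on the divided objectives with tolerance $s^2/Z^2$ is a run on the objectives (7) with tolerance $s^2$. We therefore analyze (7) with $\delta=s^2$.

Put $e_j=y_j-u$. For a constant $\sigma\in(0,1/2]$ chosen below, define the convex set

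$$\mathcal T=\{\theta:\ \zeta\in Q,\ \|e\|_1\le\sigma\}.$$

Its distance from the complement of $\Theta$ is at least $1/2$.

**Step 2: the available directions.** Let $\theta\in\mathcal T$. Both objectives of agent $i$ have $y_j$-derivative $e_j$ for $j\ne i$. They also have the same $z$-gradient $-s(V(\zeta)+r_i)$, where

$$r_i=\Psi(y_i)-\Psi(u)+\Big(\sum_{j\ne i}e_j,\,0,\,0\Big),\qquad\|r_i\|\le C\sigma.\tag{12}$$

The vector $\tilde d_i$ of Definition 1 shares these components. Let $\ell_i$ be its $y_i$-component. Definition 1 gives, for both signs,

$$\sum_{j\ne i}e_j^2+s^2\|V+r_i\|^2+\ell_i(\partial_{y_i}h_i\pm R)\ge-s^2.$$

For the sign opposite to that of $\ell_i$, the last term on the left is at most $-|\ell_i|$. Hence $|\ell_i|\le\sum_{j\ne i}e_j^2+Cs^2$. Averaging with the influences gives

$$\sum_iw_i|\ell_i|\le\sum_j(1-w_j)e_j^2+Cs^2.\tag{13}$$

**Step 3: invariance.** One step of Eq. (4) from $\theta\in\mathcal T$ gives

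$$\zeta^+=\zeta+\eta s^2(V(\zeta)+r),\qquad\|r\|\le C\sigma+s,\tag{14}$$

$$e_j^+=\big(1-\eta(1-w_j)\big)e_j-\eta w_j\ell_j+O(\eta s^2).$$

Use Eq. (13), together with $|e_j|\le1/2$ and $1-w_j\ge\kappa$. For a constant $C_1\ge1$ independent of $\sigma$ and $s$,

$$\|e^+\|_1\le\|e\|_1-\eta\sum_j(1-w_j)\big(|e_j|-e_j^2\big)+C_1\eta s^2\le\Big(1-\frac{\eta\kappa}2\Big)\|e\|_1+C_1\eta s^2.$$

Set $s^2=\sigma\kappa/(2C_1)$. Then $\|e^+\|_1\le\sigma$.

With $C$ as in Eq. (12), choose $\sigma=\sigma(N)$ so that $C\sigma+\sqrt\sigma\le\nu$ and $C\sigma\le V_{\min}/2$. Eq. (14) is then a step allowed by Lemma 1. By induction, every run that starts with $\zeta\in\mathcal K$ and $\|e\|_1\le\sigma$ stays in $\mathcal T$. This set of initial points has nonempty interior and contains $\theta^\circ$.

**Step 4: the gap.** Let $\theta\in\mathcal T$. By Eq. (12), the derivative of every objective with respect to $\zeta$ in the direction $V(\zeta)/\|V(\zeta)\|$ is at most $-V_{\min}/2$. Hence $\Gamma(\theta)\ge sV_{\min}/2$, which gives Eq. (9).

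Moving $\zeta$ a distance $\tau\le1$ in this direction, with $y$ fixed, stays in $\Theta$. It lowers every objective by at least $\tau V_{\min}/2-C\tau^2$. A small constant $\tau$ gives $c$-domination. Since $\mathcal T$ is convex, both conclusions hold on the convex hull of the iterates. Division by $Z$ changes only $c$. ∎

*Proof of part (b).* Let $g_t=\sum_iw_{i,t}d_{i,t}$. Eq. (2) and Assumption 1 give

$$\langle\nabla f_{1,1}(\theta_t),g_t\rangle\ge(1-\kappa)\|d_{1,t}\|^2-\kappa,\qquad\|g_t\|^2\le(1-\kappa)\|d_{1,t}\|^2+\kappa.$$

By smoothness, $f_{1,1}(\theta_{t+1})\le f_{1,1}(\theta_t)-\frac14\|d_{1,t}\|^2+\frac32\kappa$. Sum over $t$, and use $|f_{1,1}|\le1$ and $\Gamma(\theta_t)\le\|d_{1,t}\|$. ∎

### A.3 PROOF OF THEOREM 2

Here constants depend only on $N,C_W,\rho$. Suppose the parameter step size is $a^2\eta_t$, the directions have norm at most $1$, and no projection is active before time $t$. Unrolling Eq. (3) and using $\eta_r/\eta_t\le1+t-r$ gives the standard consensus bound

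$$\|\theta_{i,t}-\bar\theta_t\|\le Ca^2\sum_{r<t}\rho^{t-r}\eta_r\le C'a^2\eta_t.\tag{15}$$

*Proof of part (a).* Take the normalized two-agent instance of Appendix A.2 with $\kappa=1/3$, and let $\delta$ be its tolerance. Split the $N$ agents into two teams, each containing at least a third of them. For $a\le1$, give the members of team $i$ the objectives $\theta\mapsto f_{i,\pm}(a\theta)$ on $\Theta/a$. These satisfy Assumption 1.

In the variable $a\theta$, D-PRMPG is Eq. (3) on the unscaled objectives, with parameter step size $a^2\eta_t$ and an unchanged weight update. We work in this variable, call it $\theta$ again, and start from $\theta^\circ$.

The minimum-norm weights of team $i$ cancel the $y_i$-component, so they satisfy

$$\lambda^*_+-\lambda^*_-=-\partial_{y_i}h_i/R.$$

They are Lipschitz on $\Theta$ and uniform at $\theta^\circ$.

We claim that if $a^2D$ is at most a small constant, then no projection is active and $(\bar\theta_t)$ is a $(1/3,\delta)$-run of the two-agent instance. Suppose this holds for the steps before time $t$. Then $\bar\theta_t\in\mathcal T$. By Eq. (15), every point projected at time $t$ is within $Ca^2<1/2$ of $\mathcal T$, so the projection is inactive.

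It remains to bound the lag of the weights. For $r\le t$, let $E_r=\max_j\|\lambda_j(r)-\lambda_j^*(\bar\theta_r)\|$, with $\bar\theta_0:=\bar\theta_1$, so that $E_0=0$. Between times $(k-1)D$ and $kD$, the average travels a distance of at most $2a^2D\eta_{kD}$. The weight update and Eq. (15) therefore give

$$E_{kD}\le(1-\eta_{kD})E_{(k-1)D}+Ca^2D\,\eta_{kD}\qquad(kD\le t).$$

Thus $E_{kD}\le Ca^2D$, and hence $E_t\le C'a^2D$. Each agent's direction at time $t$ is then within $C''a^2D\le\delta$ of its team's minimum-norm direction at $\bar\theta_t$. The same holds for each team's average direction, which is therefore $\delta$-non-conflicting. This proves the claim.

Take $a^2=c_0/D$ with $c_0$ small. All convex combinations of local iterates lie within $Ca^2$ of $\mathcal T$. The objectives and $\Gamma$ are $1$-Lipschitz, so Step 4 of Appendix A.2 applies to these points with smaller constants. Returning to the original variable preserves values and multiplies $\Gamma$ by $a$. ∎

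*Proof of part (b).* Let $\Phi_t=\frac1N\sum_{i,m}\lambda_{i,m}(t)f_{i,m}$ and $A_t=\Phi_t(\bar\theta_t)+1\in[0,2]$. By Eq. (15) with $a=1$,

$$\bar\theta_{t+1}=\bar\theta_t-\eta_t\nabla\Phi_t(\bar\theta_t)+O(\eta_t^2).$$

The weight update gives $|\Phi_{t+1}-\Phi_t|\le2\eta_{t+1}\mathbf 1\{D\mid t+1\}$. Smoothness now yields

$$\|\nabla\Phi_t(\bar\theta_t)\|^2\le\frac{A_t-A_{t+1}}{\eta_t}+C\eta_t+2\cdot\mathbf 1\{D\mid t+1\}.$$

Summation by parts gives $\sum_{t\le T}(A_t-A_{t+1})/\eta_t\le2\sqrt T$. Since $\Gamma\le\|\nabla\Phi_t\|$, Eq. (10) follows. ∎

### A.4 PROOF OF THEOREM 3

Let $\mathbb G=\{0,\dots,k\}^n$. A *Brouwer function* $g$ assigns to each $v\in\mathbb G$ either $0$ or a signed coordinate vector, subject to two conditions:

- $v+g(v)\in\mathbb G$ for every $v$.
- No two points at $\ell_\infty$-distance one receive opposite nonzero vectors.

We use the following published result.

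**Fact 1** (Chen & Teng, 2007, Section 2.1 and Theorem 2.2; Chen & Deng, 2008). *Fix $n\ge2$. Every Brouwer function has a zero, and a deterministic algorithm finds one with $O(k^{n-1})$ evaluations of $g$. For large $k$, every randomized algorithm that finds a zero needs $\Omega(k^{n-1})$ evaluations in expectation on some $g$.*

*Proof of part (a).* Constants depend only on $N$ and $M$, and in particular not on $k$ or $g$.

**Step 1: the field.** Extend $g$ to $\mathbb Z^n$ by clamping each coordinate to $\{0,\dots,k\}$. Fix a smooth $\psi\ge0$, compactly supported in $(-1,1)^n$, whose integer translates sum to one. For a small constant $\alpha>0$, put

$$F(y)=\frac\alpha k\sum_{v\in\mathbb Z^n}\psi(ky-v)\,g(v).$$

Then $\|D^jF\|\le C\alpha k^{j-1}$ for $j=0,1,2$, where $D^j$ is the $j$-th derivative. Call $v$ *active* at $y$ if $\|ky-v\|_\infty<1$. At most $2^n$ points are active, and any two are within $\ell_\infty$-distance one. This has three consequences.

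(i) A query to the instance (8) can be answered with $2^n$ evaluations of $g$.

(ii) If $g$ is nonzero at every active point, then no cancellation occurs, so $\|F(y)\|_1=\alpha/k$.

(iii) We have $\langle F(y),y\rangle\le\|F(y)\|_1$. Indeed, if a coordinate of $y$ exceeds $1$, every active point clamps to $k$ in that coordinate. The corresponding coordinate of $F(y)$ is then nonpositive. Likewise, it is nonnegative wherever $y$ is negative.

**Step 2: membership in $\mathcal S(L)$.** In the coordinates $(y,e)$, the quadratic part of $f_{i,m}$ has a Hessian form of at least

$$\|\hat y\|^2+2N^2\|\hat e\|^2-2(N-1)\|\hat y\|\,\|\hat e\|\ge\tfrac12\big(\|\hat y\|^2+\|\hat e\|^2\big).$$

The $j$-th derivative of $\sin(kt)/k$ is at most $k^{j-1}$ in absolute value. The terms containing $F$ therefore have a Hessian of norm at most $C\alpha$. Choose $\alpha\le1$ so that this is at most $1/4$. The change of variables $(y,z)\mapsto(y,e)$ has a bounded condition number, and the gradients at $0$ are bounded. Thus the instance lies in $\mathcal S(L)$ for some $L=L(N,M)$.

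**Step 3: an equilibrium reveals a zero.** Let $(\theta,\lambda)$ be an $\varepsilon$-equilibrium, and put $\beta_i=\sum_m\lambda_{i,m}b_m$. In the coordinates $(y,z)$,

$$\frac1N\sum_id_i=\big(y+2N^2e+\beta/N,\ -2N^2e\big).$$

The first condition in Eq. (5) gives $\|e\|\le\varepsilon$ and $\|Ny+\beta\|\le2N\varepsilon$.

At $z=y$, the $y_i$-block of $\nabla f_{i,m}$ equals $Ny_i+F_i(y)+b_m$. By $L$-smoothness, the $y_i$-block of $d_i$ is therefore

$$\ell_i=Ny_i+F_i(y)+\beta_i+O(\varepsilon)=F_i(y)+O(\varepsilon).$$

The second condition in Eq. (5) reads $\langle\ell_i,b_m-\beta_i\rangle\ge-\varepsilon$ for all $m$. Hence

$$\langle F_i(y),\,b+Ny_i\rangle\ge-C\varepsilon\qquad\text{for all }b\in\operatorname{conv}\{b_1,\dots,b_M\}.$$

Take $b=-(N+1)\operatorname{sign}F_i(y)$, sum over $i$, and apply (iii):

$$(N+1)\|F(y)\|_1\le N\langle F(y),y\rangle+C_2\varepsilon\le N\|F(y)\|_1+C_2\varepsilon.$$

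Thus $\|F(y)\|_1\le C_2\varepsilon$. Choose $k=\lfloor\alpha/(2C_2\varepsilon)\rfloor$. Then $\|F(y)\|_1<\alpha/k$, so by (ii) some active point clamps to a zero of $g$.

Suppose an algorithm succeeds with probability at least $1/2$ using $T$ queries. Simulate it by (i), check the active points of its output, and repeat until a zero is found. This takes at most $2^{n+1}(T+1)$ evaluations of $g$ in expectation. Fact 1 gives $T=\Omega(\varepsilon^{1-n})$. ∎

*Proof of part (b).* Constants now depend only on $N,M,L$. Identify $\Lambda=\Delta(M)^N$ with a convex subset of $[0,1]^n$ by dropping the last coordinate of each block. For $x\in[0,1]^n$, let $\lambda(x)$ be the nearest point of this subset.

Let $\theta(\lambda)$ minimize $\frac1N\sum_{i,m}\lambda_{i,m}f_{i,m}$. By strong convexity, $\|\theta(\lambda)\|\le L^2$ and $\theta(\lambda)$ is Lipschitz in $\lambda$. Define

$$A_{i,m}(\theta,\lambda)=\langle d_i(\theta,\lambda_i),\nabla f_{i,m}(\theta)\rangle,\qquad S(x)=\mathcal P_\Lambda\big[\lambda(x)-A(\theta(\lambda(x)),\lambda(x))\big],$$

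where the projection is taken in $\mathbb R^{NM}$. The map $A$ is bounded and Lipschitz for $\|\theta\|\le L^2+1$. Hence $S$ is a Lipschitz map of the cube into itself.

Gradient descent from $0$ computes a point $\tilde\theta(x)$ within $1/k$ of $\theta(\lambda(x))$ using $O(\log k)$ queries. Substituting it for $\theta(\lambda(x))$ gives $\tilde S(x)\in\Lambda$ within $C/k$ of $S(x)$. There is therefore $\tau=C'/k$ such that the displacements $\tilde S(x)-x$ at neighboring points of $\mathbb G/k$ differ by at most $\tau$ in every coordinate.

For $x=v/k$, set $g(v)=0$ if $\|\tilde S(x)-x\|_\infty\le\tau$. Otherwise, take the first coordinate in which the displacement exceeds $\tau$ in absolute value, and let $g(v)$ be that coordinate vector with the sign of the displacement. This is a Brouwer function. By Fact 1, we find a zero using $O(k^{n-1}\log k)$ gradient queries.

At this zero, write $\lambda=\lambda(x)$, $\lambda^+=\tilde S(x)$ and $A=A(\tilde\theta(x),\lambda)$. Both $\lambda$ and $\lambda^+$ are within $O(1/k)$ of $x$. The projection inequality gives, for all $\lambda'\in\Lambda$,

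$$\langle A,\lambda'-\lambda^+\rangle\ge\langle\lambda-\lambda^+,\lambda'-\lambda^+\rangle,\qquad\text{so}\qquad\langle A,\lambda'-\lambda\rangle\ge-C/k.$$

Let $\lambda'$ be $\lambda$ with block $i$ replaced by the $m$-th vertex. This yields $\langle d_i,\nabla f_{i,m}\rangle-\|d_i\|^2\ge-C/k$ at $\tilde\theta(x)$. Also $\|\frac1N\sum_id_i\|\le L/k$. Taking $k=\Theta(1/\varepsilon)$ completes the proof. ∎

### A.5 PROOF OF THEOREM 4

Use the two-team instance of Appendix A.3, with the unnormalized functions $h_i\pm Ry_i$ on $\Theta\subset\mathbb R^5$.

**Step 1: the process.** Let $U\in\mathbb R^{6\times5}$ have orthonormal columns orthogonal to $\mathbf 1$. Identify $p\in\Delta(6)$ with $\theta=BU^\top p$. Choose the constant $B$ so large that $\Theta$ corresponds to a subset of the relative interior of $\Delta(6)$.

The coordinate $y_i$ is linear in $p$. It equals $\sum_bp(b)Y_i(b)$ for a vector $Y_i$ whose entries sum to zero. The function $h_i$ is a polynomial in $p$ of degree $4\le N$. Homogenizing it with $\sum_bp(b)=1$ and symmetrizing the coefficients gives a symmetric function $\hat h_i:[6]^N\to\mathbb R$ with

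$$\mathbb E_{\mathbf a\sim p^{\otimes N}}\,\hat h_i(\mathbf a)=h_i(\theta).$$

The process starts in a state $s_0$. The joint action $\mathbf a$ leads to a state $s_{\mathbf a}$, which leads to an absorbing state $s_\infty$. For an agent $j$ in team $i$, set

$$r_{j,\pm}(s_0,b)=\tfrac12\pm\tfrac{\xi R}NY_i(b),\qquad r_{j,\pm}(s_{\mathbf a},\cdot)=\tfrac12+\tfrac\xi\gamma\hat h_i(\mathbf a),\qquad r_{j,\pm}(s_\infty,\cdot)=\tfrac12.$$

These costs lie in $[0,1]$ when $0<\xi\le\xi_0(N,\gamma)$.

**Step 2: the dynamics.** Under exact averaging, all agents hold the same distribution $p$ at $s_0$. The $s_0$-block of the gradient (11) is

$$q_{j,\pm}(s_0,b)=\text{const}+\xi\,\mathbb E[\hat h_i(\mathbf a)\mid a_j=b]\pm\tfrac{\xi R}NY_i(b).$$

By symmetry of $\hat h_i$, its component tangent to the simplex is $\frac{\xi B}NU\nabla(h_i\pm Ry_i)(\theta)$.

At every other state, the gradient block is constant across actions, and hence normal to the simplex. Since $Y_i$ sums to zero, all normal components are the same for the two objectives. They therefore do not affect the minimum-norm weights, and the projection removes them.

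In the variable $\theta$, D-PRMPG is thus the iteration of Appendix A.3 with $a^2=\xi B^2Z/N$, as long as the tangential steps stay in $\Theta$. Start it from $\theta^\circ$, and take $\xi=c_1/D$ with $c_1=c_1(N,\gamma)$ small. The claim proved there shows that the tangential steps do stay in $\Theta$, and that every iterate lies in $\mathcal T$.

**Step 3: domination.** At a common policy, the expected discounted costs are

$$J_{j,\pm}=\frac1{2(1-\gamma)}+\xi\Big(h_i\pm\frac RNy_i\Big).$$

The move in Step 4 of Appendix A.2 leaves $y$ fixed, is a strict descent direction for both $h_i$, and lowers both by a positive constant. Applied to every agent's policy, it is a feasible common descent direction, and it lowers all $2N$ costs by at least $c/D$. ∎
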